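# How Inactive Constraints Steer a Generalized Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized projection method of Jian, Guo and Yang weights each inequality by the $p$-th power of its slack and reacts to the sign of every inequality multiplier estimate. We ask what constraints that never become active can make its iterates do. Let the damping exponent $\xi$ of the method be positive. For $p\ge1$, we show that the iterates on a suitable linear program, namely a box with redundant inequalities, follow any given continuous inward-pointing vector field on a cube, with arbitrarily small velocity error and for infinite time. Bounded feasible iterates converge on all inequality constrained linear programs in $R^n$ with independent active gradients if and only if $p<1$ or $n\le2$. For $p<1$ and analytic or definable data satisfying linear independence, bounded iterates that enter the relaxed feasible set have finite length under two provisos. The constraint gradients must span $R^n$ at one accumulation point, and the slacks of equality constraints, if any, must also be raised to the power $p$. Neither proviso can be dropped.

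**Key words:** *generalized projection; method of strongly sub-feasible directions; redundant constraints; universal dynamics; strong convergence*

**Mathematics Subject Classification:** *90C30, 90C05, 65K10*

## 1 Introduction

Let $f_0$ and $f_j$ $(j\in L=L_1\cup L_2)$ be finitely many $C^1$ functions on $R^n$. We study a method for the problem

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0\ \ (j\in L_1),\qquad f_j(x)=0\ \ (j\in L_2).\tag{1.1}$$

Following Mayne and Polak [15], the method works with

$$F(x;c)=f_0(x)-c\sum_{j\in L_2}f_j(x),\qquad X^+=\{x: f_j(x)\le0,\ j\in L\}.$$

Rosen's method [16] projects the gradient using the active constraints. Generalized projection methods [14] avoid choosing an active set by admitting inactive constraints with weights. In the algorithm of Jian, Guo and Yang [12], the weights are $p$-th powers of the slacks, and the direction is damped by the $\xi$-th power of an optimality measure. For $\xi>0$, they prove strong convergence, meaning convergence of the whole sequence, when some accumulation point is isolated. Their theorem on finite entry into $X^+$ requires $p>1$.

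The inactive constraints never drop out of this method. Their multiplier estimates tend to zero, but the direction contains correction terms that depend on the *signs* of these estimates. So we ask:

> Which motions can be imposed on the iterates by constraints that are never active?

Earlier work suggests that nothing remarkable should happen for linear data. Descent methods with a suitable angle condition converge on analytic functions [1]. There are corresponding theorems for several SQP methods on tame programs [5] and for entropic mirror descent with subanalytic objectives [7]. In the sharp example of Hall and Vanderbei [11] for affine scaling, it is the dual estimates that fail to converge. Nonconvergent primal sequences are constructed for nonlinear problems in [4, 6, 17].

The closest precedents that we know for our construction are two. Deza, Nematollahi, Peyghami and Terlaky [9] use redundant inequalities to bend the central path, which nevertheless converges. Andrade, Frongillo and Piliouras [2] approximate general dynamics by learning in matrix games, where no objective has to decrease.

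Our results are as follows. Throughout, a linear independence condition is assumed and the iterates are bounded.

- For $p\ge1$ and $\xi>0$, linear programs in $R^{\ell+1}$ make the iterates approximately follow any continuous inward-pointing field on $[-1,1]^\ell$, while the objective decreases strictly to its optimum (Theorem 3.4).
- For $\xi>0$, feasible iterates converge on all inequality constrained linear programs in $R^n$ exactly when $p<1$ or $n\le2$ (Theorem 4.5).
- For $\xi>1$, feasibility parameter $r>1$ and locally Lipschitz constraint gradients, finite entry into $X^+$ needs only $p>1/(1+\xi)$ (Theorem 4.1).
- For $p<1$ and analytic or definable data, iterates that enter $X^+$ have finite length, subject to a rank condition and, if $L_2\ne\emptyset$, one changed exponent (Theorem 4.3). Isolatedness, strict complementarity and second-order conditions are not needed. The rank condition can always be met by adding inactive constraints.

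## 2 Description of Algorithm

Write $g_j=\nabla f_j$ and $\psi=\max\{0,f_j\ (j\in L)\}$. Let $E$ be the identity matrix and $\varpi=(1,\dots,1)^T$. Suppressing the argument $x$, put

$$s_j=\begin{cases}-f_j,&f_j\le0,\\ \psi-f_j,&f_j>0,\end{cases}\qquad D_j=\begin{cases}s_j^p,&j\in L_1,\\0,&j\in L_2,\end{cases}$$

$$A=(g_j)_{j\in L},\quad D=\operatorname{diag}(D_j),\quad Q=(A^TA+D)^{-1}A^T,\quad P=E-AQ,\quad \pi=-Qg_0.$$

Let $\hat\pi_j=\pi_j$ on $L_1$ and $\hat\pi_j=\pi_j+c$ on $L_2$. For $q\in\{1,p\}$, define

$$\bar v_j=\begin{cases}-1,&j\in L_1,\ \pi_j<0,\\ s_j^p,&j\in L_1,\ \pi_j\ge0,\\ s_j^q,&j\in L_2,\end{cases}\qquad \rho=\frac{\|Pg_0\|^2+\hat\pi^T\bar v+\psi}{1+|\varpi^T\hat\pi|},\tag{2.1}$$

$$v=\bar v-\rho\varpi,\qquad d=\rho^\xi(-Pg_0+Q^Tv)-r\psi Q^T\varpi.\tag{2.2}$$

**Algorithm A.** Choose $p,c_{-1},\gamma,r_0>0$, $\xi,r\ge0$, $\alpha,\beta\in(0,1)$ and $x^0\in R^n$. Set $q=1$. For $k=0,1,\dots$:

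*Step 1.* If $L_2\ne\emptyset$ and $\bar c_k=r_0+\max_{j\in L_2}|\pi_j(x^k)|$ exceeds $c_{k-1}$, set $c_k=\max\{\bar c_k,c_{k-1}+\gamma\}$. Otherwise set $c_k=c_{k-1}$.

*Step 2.* Evaluate $\psi_k,\hat\pi^k,\rho_k,d^k$ at $(x^k,c_k)$. Stop if $\rho_k=0$.

*Step 3.* If $\psi_k>0$ and $x^k+d^k\in X^+$, take $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\begin{aligned}
F(x^k+\lambda d^k;c_k)&\le F(x^k;c_k)+\alpha\lambda\nabla F(x^k;c_k)^Td^k+(1-\alpha)\lambda\psi_k(\rho_k^\xi+r\varpi^T\hat\pi^k),\\
f_j(x^k+\lambda d^k)&\le\max\{0,\psi_k-\alpha\lambda(\rho_k^{1+\xi}+r\psi_k)\}\quad\text{if }f_j(x^k)>0,\\
f_j(x^k+\lambda d^k)&\le0\quad\text{if }f_j(x^k)\le0.
\end{aligned}$$

The first test may be skipped when $\psi_k>0$.

*Step 4.* Set $x^{k+1}=x^k+\lambda_kd^k$.

This is the algorithm of [12]. The variant with $q=p$ will be called **Algorithm A′**. The two coincide when $L_2=\emptyset$. In both, $\psi_k$ is nonincreasing, so we impose the independence assumption of [12] only where the iterates can go.

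**Assumption A1.** *If $\psi(x)\le\psi(x^0)$, the vectors $g_j(x)$ with $D_j(x)=0$ are linearly independent.*

**Assumption A2.** *The sequence $\{x^k\}$ is infinite and bounded.*

For $q=1$, the next two lemmas are essentially Lemma 2.2 and Theorem 3.5 of [12]. We prove them because we also need $q=p$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** *Let A1–A2 hold for Algorithm A or A′, and let $\kappa\in(0,1)$ with $\kappa\le p$. Then $\{\hat\pi^k\}$ is bounded and $c_k$ is eventually constant. At all iterates, with $\vartheta=\rho^\xi+\psi$,*

(i) $Pg_0=g_0+A\pi=\nabla F+A\hat\pi$ *and* $A^TPg_0=-D\pi$;

(ii) $\nabla F^Td\le-\rho^{1+\xi}+\psi(\rho^\xi+r\varpi^T\hat\pi)$;

(iii) $\|d\|\le C\vartheta$ *and* $g_j^Td\le-\rho^{1+\xi}-r\psi+C\vartheta s_j^\kappa$ *for* $j\in L$.

*Proof.* For $j\in L_1$, the function $D_j$ dominates the continuous function $\min\{|f_j|,\psi-f_j\}^p$, which has the same zeros. By A1 and compactness, $M=A^TA+D$ has a uniformly bounded inverse along the sequence. Hence $\pi$ is bounded, and Step 1 changes $c_k$ only finitely often.

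Part (i) follows from the definitions and $A^TP=DQ$.

For $j\in L_2$, the vector $Qg_j$ is the $j$-th unit vector, so $Pg_j=0$. Thus $Q\nabla F=-\hat\pi$ and

$$\nabla F^TPg_0=g_0^TPg_0=\|Pg_0\|^2+\pi^TD\pi.$$

It follows that

$$\nabla F^Td\le\rho^\xi\big(-\|Pg_0\|^2-\hat\pi^T\bar v+\rho|\varpi^T\hat\pi|\big)+r\psi\varpi^T\hat\pi,$$

which is (ii) by (2.1).

The bound on $\|d\|$ is immediate. The rest of (iii) follows from $v_j\le Cs_j^\kappa-\rho$, $D_j\le Cs_j^\kappa$ and

$$A^Td=\rho^\xi(v+D\pi-DM^{-1}v)-r\psi(\varpi-DM^{-1}\varpi).\qquad\square$$

From now on, $F$ denotes $F(\cdot\,;c)$ for the final value $c$. Once $x^k\in X^+$ and $c_k=c$, Step 3 and Lemma 2.1 give

$$F(x^k)-F(x^{k+1})\ge\alpha\lambda_k\rho_k^{1+\xi}\ge C^{-1}\rho_k\|x^{k+1}-x^k\|.\tag{2.3}$$

We will also use the elementary inequality

$$ts^\kappa-s\le t^{1/(1-\kappa)}\qquad(s,t\ge0).\tag{2.4}$$

**Lemma 2.2.** *Under A1–A2, $\rho_k\to0$, $\psi_k\to0$, and every accumulation point is a KKT point of (1.1).*

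*Proof.* By Lemma 2.1(iii) and (2.4), uniformly in $k$ as $\lambda\downarrow0$,

$$f_j(x^k+\lambda d^k)\le f_j(x^k)+s_j(x^k)-\lambda(\rho_k^{1+\xi}+r\psi_k)+o(\lambda).$$

Here $f_j+s_j$ equals $0$ for a satisfied constraint and $\psi$ for a violated one. Together with Lemma 2.1(ii), this shows that $\lambda_k$ is bounded away from zero on any subsequence on which $\rho_k$ is.

Such a subsequence cannot exist. If the iterates enter $X^+$, it would force $F(x^k)\to-\infty$. Otherwise it would force $\psi_k\to-\infty$. Hence $\rho_k\to0$.

Step 1 gives $\hat\pi_j\ge r_0$ on $L_2$, so every term in the numerator of (2.1) is nonnegative and tends to zero. Passing to a subsequence on which $x^k$ and $\pi(x^k)$ converge yields the KKT conditions. □

## 3 Universal Dynamics

Let $B=[-1,1]^\ell$ and $S=\operatorname{diag}(1,2,\dots,\ell)$. We will see that a family of redundant constraints, differing only in one coefficient, contributes approximately a positive multiple of the field

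$$W_{a,\chi}(y,u)=a\Big[1-\chi(a^Tu)\big(1+(1-a^Ty)^{-p}\big)\Big].\tag{3.1}$$

Here $\|a\|_1\le1/4$, and $\chi:R\to[0,1]$ is continuous and nonincreasing. The value of $\chi$ is the fraction of the family with negative multiplier estimate. Other constraints will enforce $u\approx Sy$. Since constraints can be added but not subtracted, we need density of a cone.

**Lemma 3.1.** *For every $p>0$, the finite positive combinations of the fields $y\mapsto W_{a,\chi}(y,Sy)$ are dense in $C(B;R^\ell)$.*

*Proof.* We use duality, as in Cybenko's theorem [8]. If the claim fails, there is a nonzero $R^\ell$-valued measure $\mu$ on $B$ whose pairing with each of these fields is nonnegative. Taking $\chi=0$ and both signs of $a$ gives $\mu(B)=0$.

For $\theta\in R^\ell$ and a polynomial $\chi$, put

$$T_m(\theta,\chi)=\int_B(\theta^Ty)^m\,\chi(\theta^TSy)\,\theta^Td\mu(y).$$

Call $\chi$ *admissible* for $\theta$ if it is nonnegative and nonincreasing on $\{\theta^TSy:y\in B\}$. Write $1+(1-t)^{-p}=\sum_m\gamma_mt^m$, and note that all $\gamma_m$ are positive. Using $a=t\theta$ and a rescaling of an admissible $\chi$ in (3.1), we get $\sum_m\gamma_mt^mT_m(\theta,\chi)\le0$ for small $t>0$. Therefore

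$$\text{for admissible }\chi,\text{ the first nonzero }T_m(\theta,\chi),\text{ if any, is negative.}\tag{3.2}$$

Also define

$$H_{i,m}(\theta)=\int_B(i\,\theta^Ty-\theta^TSy)^m\,\theta^Td\mu(y),\qquad i=1,\dots,\ell.$$

The expression in parentheses does not contain $\theta_i$. So $H_{i,m}$ is affine in $\theta_i$, and if it is everywhere nonpositive, it is independent of $\theta_i$.

We show by induction on $m\ge0$ that $T_m(\theta,\chi)=0$ for all $\theta$ and all polynomials $\chi$. Assume this for all smaller indices.

(1) *Constant $\chi$.* By (3.2) and the binomial formula,

$$H_{i,m}(\theta)=i^mT_m(\theta,1)\le0.$$

So $T_m(\theta,1)$ is independent of every $\theta_i$. It vanishes at $\theta=0$, hence everywhere.

(2) *Linear $\chi$.* Now (3.2) gives $T_{m+1}(\theta,1)\le0$. Applied to $\chi(s)=C-s$ with $C$ large, it also gives $T_m(\theta,\mathrm{id})\ge0$. In the identity

$$H_{i,m+1}(\theta)=i^{m+1}T_{m+1}(\theta,1)-(m+1)i^mT_m(\theta,\mathrm{id}),$$

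both summands are therefore nonpositive. The left side is then independent of $\theta_i$, so each summand is bounded as a function of $\theta_i$. Being a polynomial, $T_m(\theta,\mathrm{id})$ is independent of $\theta_i$. This holds for every $i$, so $T_m(\theta,\mathrm{id})=0$.

(3) *General $\chi$.* For suitable constants $C'$ and $C$, both polynomials $C'-Cs\pm\chi(s)$ are admissible. By (1), (2) and (3.2), $\pm T_m(\theta,\chi)\le0$. This completes the induction.

It follows that $\int(\theta^T(tE+S)y)^m\,\theta^Td\mu=0$ for all $m$, $\theta$ and $t>0$. Substituting $\theta=(tE+S)^{-1}w$ gives

$$\sum_{i=1}^\ell\frac{w_i}{t+i}\int_B(w^Ty)^m\,d\mu_i(y)=0\qquad(w\in R^\ell,\ t>0).$$

The functions $1/(t+i)$ are linearly independent. Hence all moments of each $\mu_i$ vanish, and $\mu=0$, a contradiction. □

For a finite list $(a_j,b_j)\in R^\ell\times R$, $j\in J$, with $\|a_j\|_1<1$, and for $y\in B$, define

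$$V_J(y,u)=\sum_{j:\,a_j^Tu\ge b_j}a_j-\sum_{j:\,a_j^Tu<b_j}\frac{a_j}{(1-a_j^Ty)^p}.$$

Given $\Lambda>0$, also define

$$G_0(y)=E+\frac1{\Lambda^2}\sum_{j\in J}\frac{a_ja_j^T}{(1-a_j^Ty)^p},\qquad u_0(y)=\frac{G_0(y)^{-1}}{\Lambda^2}\sum_{j\in J}\frac{b_ja_j}{(1-a_j^Ty)^p}.\tag{3.3}$$

**Lemma 3.2.** *Let $p>0$, $V\in C(B;R^\ell)$ and $0<\varepsilon<1/2$. There are a list $J$ and numbers $N,\Lambda,\eta>0$ such that:*

(i) *$J$ contains the $2\ell$ pairs $(\pm e_i/(1+\varepsilon),0)$, and all its other pairs satisfy $\|a_j\|_1\le1/4$;*

(ii) *$\|N^{-1}G_0(y)^{-1}V_J(y,u)-V(y)\|\le\varepsilon/2$ whenever $y\in B$ and $\|u-u_0(y)\|\le\eta$.*

*Proof.* By Lemma 3.1 and uniform continuity, there are a finite sum $W$ of terms $tW_{a,\chi}$ with $t>0$ and a number $\eta>0$ such that $\|W(y,u)-V(y)\|\le\varepsilon/4$ on

$$K=\{(y,u):y\in B,\ \|u-Sy\|\le3\eta\}.$$

Consider one term $tW_{a,\chi}$. Let $I$ be the range of $a^Tu$ on $K$, and let $m=\lceil Nt\rceil$. For each $i=1,\dots,m$, the set $\{s\in I:\chi(s)>i/m\}$ has the form $I\cap(-\infty,b)$ for some real $b$. Put the resulting $m$ pairs $(a,b)$ into $J$. For each $s\in I$, the number of them with $s<b$ differs from $Nt\chi(s)$ by at most 2. Doing this for every term produces a contribution $NW+O(1)$ to $V_J$, uniformly on $K$.

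Next choose $h\in(0,1/4]$ so small that the vector $\tilde u(y)$ with components

$$\tilde u_i(y)=\frac{i}{2ph}\big[(1-hy_i)^{-p}-(1+hy_i)^{-p}\big]$$

is within $\eta$ of $Sy$ on $B$. Add to $J$ the $2\ell$ pairs $(\pm he_i,\ i\Lambda^2/(2ph^2))$ and the $2\ell$ pairs listed in (i). Their contribution to $V_J$ is bounded independently of $N$ and $\Lambda$.

Fix $N$ so large that $\|N^{-1}V_J-V\|\le\varepsilon/3$ on $K$ for every $\Lambda$. As $\Lambda\to\infty$, we have $G_0\to E$ and $u_0\to\tilde u$ uniformly on $B$. Any sufficiently large $\Lambda$ therefore gives (ii). □

With these data and a small $\delta>0$, consider the following linear program in the variable $x=(\Lambda y,z)\in R^{\ell+1}$:

$$\min\ \delta z\quad\text{s.t.}\quad -z\le0,\quad z-1\le0,\quad a_j^Ty+\delta b_jz-1\le0\ \ (j\in J).\tag{3.4}$$

Its feasible set is the box $\{\|y\|_\infty\le1+\varepsilon,\ 0\le z\le1\}$. Every constraint function not defining a wall of the box is at most $-1/4$ there. In particular, A1 holds for every feasible $x^0$.

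In the next lemma, the constants in $O(\cdot)$ and $\asymp$ do not depend on $\delta,y,z,\rho$.

**Lemma 3.3.** *Let $p>0$, $y\in B$, $0<z<1$, and let $\delta$ be sufficiently small.*

(i) *If (2.2) is evaluated for (3.4) with an arbitrary number $\rho\in(0,1]$, then*

$$d=\big(\Lambda\tau(V(y)+\Delta),\ \rho^\xi\zeta\big),\qquad\tau=N\Lambda^{-2}\rho^\xi,\qquad\|\Delta\|\le\varepsilon/2+O(\delta+\rho),$$

*where*

$$\zeta=\sigma\big[\rho z^{-p}-1-(1+\rho)(1-z)^{-p}+O(\delta)\big],\qquad\sigma\asymp z^p(1-z)^p.\tag{3.5}$$

(ii) *For the value of $\rho$ given by (2.1), $\rho\asymp\delta z^p$ and $-\zeta\asymp z^p$.*

*Proof.* All $D_j$ are positive, so the Woodbury identity gives

$$P=\Big(E+\sum_{j\in L}\frac{g_jg_j^T}{D_j}\Big)^{-1},\qquad\pi_j=-\frac{g_j^TPg_0}{D_j},\qquad d=\rho^\xi Pw,\quad w=-g_0+\sum_{j\in L}\frac{v_j}{D_j}g_j.\tag{3.6}$$

Here $g_0=(0,\delta)$. For $j\in J$, we have $g_j=(a_j/\Lambda,\delta b_j)$, and $D_j=(1-a_j^Ty)^p+O(\delta)$ is bounded away from zero.

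Define $G$ and $u$ by (3.3) with $D_j$ in the denominators. Then $G=G_0+O(\delta)$ and $u=u_0+O(\delta)$. The upper blocks of $P^{-1}$ are $G$ and $\delta\Lambda Gu$. Block inversion gives

$$P=\begin{pmatrix}G^{-1}&0\\0&0\end{pmatrix}+\sigma\nu\nu^T,\tag{3.7}$$

with $\nu=(-\delta\Lambda u,1)$ and $\sigma^{-1}=1+z^{-p}+(1-z)^{-p}+O(\delta^2)$. This proves the estimate for $\sigma$.

Since $Pg_0=\delta\sigma\nu$, the multiplier estimates of $-z\le0$ and $z-1\le0$ are $\delta\sigma z^{-p}>0$ and $-\delta\sigma(1-z)^{-p}<0$. The others are

$$\pi_j=\delta^2\sigma(a_j^Tu-b_j)/D_j\qquad(j\in J).$$

Thus $\pi_j\ge0$ exactly when $a_j^Tu\ge b_j$, however small $z$ is. By (2.1), the first block of $w$ is $\Lambda^{-1}V_J(y,u)+O(\delta+\rho)$.

Because $g_j^T\nu=O(\delta)$ for $j\in J$, the number $\zeta=\sigma\nu^Tw$ satisfies (3.5) and is bounded. Now (3.7) and Lemma 3.2(ii) give (i).

For (ii), the formulas for the multiplier estimates yield

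$$\pi^T\bar v=\delta\sigma\big(1+(1-z)^{-p}\big)+O(\delta^2\sigma),\qquad\|Pg_0\|^2=O(\delta^2\sigma^2),\qquad\varpi^T\pi=O(\delta).$$

Hence $\rho\asymp\delta z^p$. Substitution in (3.5) gives $-\zeta\asymp z^p$. □

We say that $V$ *points inward* if $y_iV_i(y)<0$ whenever $y\in B$ and $|y_i|=1$.

**Theorem 3.4.** *Let $p\ge1$ and $\xi>0$, and let $V\in C(B;R^\ell)$ point inward. For every sufficiently small $\varepsilon>0$, there is a linear program (3.4) with the following property. From every $x^0=(\Lambda y^0,z_0)$ with $y^0\in B$ and $0<z_0<1$, Algorithm A generates an infinite sequence $x^k=(\Lambda y^k,z_k)$ with $\lambda_k=1$, $y^k\in B$, $z_k\downarrow0$ and*

$$y^{k+1}=y^k+\tau_k\big(V(y^k)+\Delta^k\big),\quad\|\Delta^k\|\le\varepsilon,\quad0<\tau_k\le\varepsilon,\quad\tau_k\to0,\quad\sum_k\tau_k=\infty.\tag{3.8}$$

*Proof.* Let $\varepsilon<1/2$ be so small that $y_iV_i(y)<-\varepsilon$ whenever $y\in B$ and $|y_i|\ge1-\varepsilon$. Take the data of Lemma 3.2.

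By Lemma 3.3, $\rho=O(\delta)$. So for small $\delta$, throughout $B\times(0,1)$, we have $\|\Delta\|\le\varepsilon$ and $\tau(1+\max_B\|V\|)\le\varepsilon$. Since $p\ge1$, we may also assume

$$0<-\rho^\xi\zeta\le C\rho^\xi z\le z/2.\tag{3.9}$$

A full step changes each $y_i$ by at most $\varepsilon$, and moves it towards zero if $|y_i|\ge1-\varepsilon$. It therefore preserves $B\times(0,1)$. The objective is linear and decreases, so Step 3 accepts $\lambda=1$.

By Lemma 3.3(ii), $z_k-z_{k+1}\asymp\delta^\xi z_k^{p(1+\xi)}$. Hence $z_k\downarrow0$ and $\tau_k\to0$. Finally, (3.9) gives $\log(z_k/z_{k+1})\le C\tau_k$. As $z_k\to0$, this forces $\sum_k\tau_k=\infty$. □

**Corollary 3.5.** *Let $p\ge1$, $\xi>0$ and $\ell\ge2$. Let $\Gamma\subset B$ be nonempty, compact and connected, and let $\varepsilon_0>0$. There is a linear program (3.4) such that, for all feasible starting points outside a set of relative volume at most $\varepsilon_0$, the sequence $\{y^k\}$ does not converge and its accumulation set is within Hausdorff distance $\varepsilon_0$ of $\Gamma$.*

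*Proof.* Let $(R,\phi)$ be polar coordinates for $(w_1,w_2)$. The field

$$V^0(w)=\big(-w_2+(\tfrac14-R^2)w_1,\ \ w_1+(\tfrac14-R^2)w_2,\ \ -w_3,\dots,-w_\ell\big)\tag{3.10}$$

points inward. Let $\Gamma_0$ be the circle $R=1/2$, $w_3=\dots=w_\ell=0$.

The open set $U=\{y\in\operatorname{int}B:\operatorname{dist}(y,\Gamma)<\varepsilon_0/2\}$ is connected. A diffeomorphism compactly supported in $\operatorname{int}B$ shrinks $\Gamma_0$ into $U$. Since $\ell\ge2$, a second one, compactly supported in $U$, moves finitely many points of the image onto any prescribed finite subset of $U$. We thus obtain a diffeomorphism $\Phi$ of $B$, equal to the identity near $\partial B$, with $\Phi(\Gamma_0)$ within Hausdorff distance $\varepsilon_0/2$ of $\Gamma$.

Fix $R_0\in(0,1/4)$ so that $\Phi(B\cap\{R<R_0\})$ has relative volume below $\varepsilon_0/2$ in $B$. Apply Theorem 3.4 to the push-forward $V=\Phi_*V^0$. By Taylor's formula, the points $w^k=\Phi^{-1}(y^k)$ satisfy

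$$w^{k+1}=w^k+\tau_k\big(V^0(w^k)+O(\varepsilon)\big).$$

As long as $R\ge R_0/2$, the increments of $R$, $\phi$ and $w_i$ $(i\ge3)$ are therefore

$$\tau_k\big(R(\tfrac14-R^2)+O(\varepsilon)\big),\qquad\tau_k\big(1+O(\varepsilon)\big),\qquad\tau_k\big(-w_i+O(\varepsilon)\big).$$

The constants depend only on $\Phi$ and $R_0$.

For small $\varepsilon$, a sequence starting with $R\ge R_0$ keeps $R\ge R_0/2$. Since $\sum_k\tau_k=\infty$, it eventually stays within $O(\varepsilon)$ of $\Gamma_0$. Its angle increases to infinity by steps tending to zero. Its accumulation set is thus within Hausdorff distance $O(\varepsilon)$ of $\Gamma_0$, and is not a single point.

The feasible points with $y\notin B$ have relative volume $O(\varepsilon)$. Taking $\varepsilon$ small completes the proof. □

**Remark 1.** (i) At every accumulation point above, the only active constraint is $-z\le0$, and its multiplier is positive. So strict complementarity holds.

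(ii) Assumption A1 can be made to hold on all of $R^{\ell+1}$ at the cost of linearity away from the box. Compose each redundant $f_j$ with a smooth negative function that is the identity on $(-\infty,-1/8]$. Feasible iterates are unchanged. Thus the isolatedness assumption in Theorem 4.1 of [12] cannot be removed.

(iii) Lemma 3.1 is nonconstructive, and we obtain no bound on the number of constraints in (3.4).

## 4 Strong Convergence

Section 3 suggests taking $p<1$. We first show that this is compatible with finite entry into $X^+$, which Theorem 4.3 of [12] establishes for $p>1$ under isolatedness.

**Theorem 4.1.** *Let A1–A2 hold for Algorithm A or A′, and let the gradients $g_j$ $(j\in L)$ be locally Lipschitz. If $\xi>1$, $r>1$ and $p>1/(1+\xi)$, then $x^k\in X^+$ for all large $k$.*

*Proof.* Take $\kappa=\min\{p,1/2\}$, so that $\kappa>1/(1+\xi)$. By Lemma 2.2, $\vartheta_k=\rho_k^\xi+\psi_k\to0$. Using $f_j\le\psi-s_j$, Lemma 2.1(iii) and (2.4), we obtain

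$$\begin{aligned}f_j(x^k+d^k)&\le-\rho_k^{1+\xi}-(r-1)\psi_k+(C\vartheta_ks_j^\kappa-s_j)+C\vartheta_k^2\\&\le-\rho_k^{1+\xi}-(r-1)\psi_k+C\vartheta_k^{1/(1-\kappa)}.\end{aligned}$$

Since $\xi/(1-\kappa)>1+\xi$, the last term is $o(\rho_k^{1+\xi}+\psi_k)$. Hence $x^k+d^k\in X^+$ for large $k$. If $x^k\notin X^+$, Step 3 accepts this point, and the iterates never leave $X^+$ afterwards. □

**Assumption A3.** (i) *The functions $f_0$ and $f_j$ are all real analytic, or all $C^1$ and definable in one o-minimal structure (for example, semialgebraic).*

(ii) *At some accumulation point $x^*$, the gradients $g_j(x^*)$ of all constraints $j\in L$, active or not, span $R^n$. Alternatively, $f_0$ and all $f_j$ are affine, and $x^*$ is any accumulation point.*

We use the Kurdyka–Łojasiewicz inequality in the following form [13, 3]. Let $H$ be analytic, or $C^1$ and definable, near $0$. Then there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with continuous derivative $\varphi'>0$ on $(0,\eta)$, such that

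$$\varphi'(H(w)-H(0))\,\|\nabla H(w)\|\ge1\tag{4.1}$$

for all $w$ near $0$ with $0<H(w)-H(0)<\eta$.

The next lemma weights the multipliers by powers of the slacks. For square-root weights on polyhedra, compare the scaled inequality of Chen and So [7]. Our proof uses the familiar squared-slack substitution with a higher power.

**Lemma 4.2.** *Let A1–A3 hold for Algorithm A′ with $0<p<1$. There is a function $\varphi$ as above such that*

$$\varphi'(F(x^k)-F(x^*))\,\rho_k\ge1$$

*whenever $c_k=c$, the iterate $x^k\in X^+$ is sufficiently close to $x^*$, and $F(x^k)>F(x^*)$.*

*Proof.* Since $q=p$, we have $\hat\pi^T\bar v\ge\sum_j|\hat\pi_j|\min\{1,s_j^p\}$. The slacks and the denominator in (2.1) are bounded, so

$$\sum_{j\in L}|\hat\pi_j|s_j^p\le C\rho.\tag{4.2}$$

Near $x^*$ we also have $\|Pg_0\|\le C\|A^TPg_0\|$. Under the spanning condition, this holds because $A^T$ is uniformly injective. For affine data, the KKT conditions at $x^*$ put $g_0$, and hence $Pg_0$, in the range of the constant matrix $A$, on which $A^T$ is injective. Lemma 2.1(i) and (4.2) now give

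$$\|\nabla F+A\hat\pi\|\le C\|D\pi\|\le C\rho.\tag{4.3}$$

Number the constraints active at $x^*$ as $1,\dots,m$. By A1, we can complete $-f_1,\dots,-f_m$ to a local coordinate system by affine functions vanishing at $x^*$. Its inverse $\Theta$ is analytic, or $C^1$ and definable. Because $p<1$, there is an integer $N$ with $1-1/N\ge p$. Put

$$\Xi(w)=\Theta(w_1^N,\dots,w_m^N,w_{m+1},\dots,w_n),\qquad H=F\circ\Xi.$$

Each $x\in X^+$ near $x^*$ equals $\Xi(w)$ for some $w$ near $0$ with $w_j=s_j^{1/N}$ for $j\le m$. For these $j$,

$$\|\nabla(f_j\circ\Xi)(w)\|=Ns_j^{1-1/N}\le Cs_j^p.$$

The bound $Cs_j^p$ also holds for the other $j$, whose slacks stay away from zero. By (4.2) and (4.3),

$$\|\nabla H(w)\|=\Big\|\Xi'(w)^T(\nabla F+A\hat\pi)-\sum_{j\in L}\hat\pi_j\nabla(f_j\circ\Xi)(w)\Big\|\le C\rho.$$

Apply (4.1) and multiply $\varphi$ by $C$. □

**Theorem 4.3.** *Let $0<p<1$, and let A1–A3 hold for Algorithm A′ (which is Algorithm A if $L_2=\emptyset$). If some iterate lies in $X^+$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a KKT point of (1.1).*

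*Proof.* We conclude as in [1]. For large $k$, (2.3) shows that $F(x^k)$ decreases strictly to $F(x^*)$. Put $\varphi_k=\varphi(F(x^k)-F(x^*))$. By concavity, (2.3) and Lemma 4.2, there is $R>0$ such that

$$\|x^{k+1}-x^k\|\le C(\varphi_k-\varphi_{k+1})\tag{4.4}$$

for all large $k$ with $\|x^k-x^*\|<R$.

Choose a large $k_0$ with $\|x^{k_0}-x^*\|+C\varphi_{k_0}<R$. By induction, (4.4) holds for all $k\ge k_0$, and the remaining length is at most $C\varphi_{k_0}$. The limit is a KKT point by Lemma 2.2. □

**Corollary 4.4.** *Let the data of (1.1) be analytic, or $C^2$ and definable. Append the inequalities*

$$x_i(1+x_i^2)^{-1/2}-2\le0\qquad(i=1,\dots,n),$$

*and run Algorithm A′ with $\xi,r>1$ and $1/(1+\xi)<p<1$, for instance $\xi=r=2$ and $p=1/2$. Under A1–A2, the iterates enter $X^+$ after finitely many steps, have finite length, and converge to a KKT point of (1.1).*

*Proof.* The new functions are analytic, semialgebraic and everywhere negative. They change neither A1 nor the KKT points, and their gradients span $R^n$ everywhere. Apply Theorems 4.1 and 4.3. □

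For linear programs with inequality constraints, we obtain a complete classification.

**Theorem 4.5.** *Fix $n$ and the parameters of Algorithm A, with $\xi>0$. The following are equivalent.*

(a) *For every linear program in $R^n$ with $L_2=\emptyset$ and every feasible $x^0$ for which A1–A2 hold, the sequence $\{x^k\}$ converges.*

(b) *$p<1$ or $n\le2$.*

*Proof.* If $p\ge1$ and $n\ge3$, Corollary 3.5 refutes (a). If $p<1$, Theorem 4.3 proves (a).

Now let $n\le2$. We have $g_0\ne0$, since otherwise $\rho_0=0$. For $n=1$, the sequence is monotone and hence converges.

For $n=2$, choose affine coordinates $(y,z)$ with $z=f_0-\lim_kf_0(x^k)$. Then $z_k>0$ and $z_k\to0$. Also $y_{k+1}-y_k\to0$, by Lemmas 2.1 and 2.2 and $\xi>0$. Suppose that $\liminf y_k<\limsup y_k$.

Let $Z$ be the set of feasible points at which the $y$-component of $d$ is positive. It is definable in the real exponential field, which is o-minimal [18]. By cell decomposition [10, Chapter 3], there are $\eta>0$ and a nondegenerate interval $[y',y'']\subset(\liminf y_k,\limsup y_k)$ such that $[y',y'']\times(0,\eta)$ is either contained in $Z$ or disjoint from it.

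But $y_k$ crosses $[y',y'']$ infinitely often in both directions, by steps tending to zero. So the rectangle contains iterates with $y_{k+1}>y_k$ and iterates with $y_{k+1}<y_k$. This is a contradiction. □

## 5 Two Examples

We show that Theorem 4.3 needs both the change from $q=1$ to $q=p$ and Assumption A3(ii). Let $\xi>0$ and $\ell=2$, and let $V$ be the field (3.10). By the proof of Corollary 3.5, a sequence in $B$ with $\|y^0\|=1/2$ cannot converge if it satisfies (3.8) for small $\varepsilon$.

**Example 5.1 (one linear equality).** Let $p>1/(1+\xi)$. Add to (3.4) a variable $t$ and the equality constraint $-t=0$. Run Algorithm A, so that $q=1$, with $\delta$ small and then $z_0,t_0>0$ small. Assumption A1 holds.

The new constraint forms a separate block of $A^TA+D$, and its multiplier estimate $\pi_j$ is zero. Hence $c_k=c_0$ for all $k$, and Lemma 3.3(i) still describes the old components of $d$. The new component is $-\rho^\xi(t-\rho)$, and

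$$0<\rho\le C\delta z^p+c_0t.$$

Since $F=\delta z+c_0t$ decreases, $z$, $t$ and $\rho$ remain small as long as $z$ and $t$ remain positive.

A full step preserves positivity. If $\rho\ge3z^p$, then $\zeta\ge0$ by (3.5). Otherwise $\rho^\xi|\zeta|\le Cz^{p(1+\xi)}<z$. Moreover, the new value of $t$ is at least $(1-\rho^\xi)t>0$.

As in Theorem 3.4, it follows that $y^k\in B$ and that all full steps are accepted. Lemma 2.2 gives $\rho_k\to0$ and $t_k\to0$. Since $t_{k+1}\ge(1-\rho_k^\xi)t_k$, we get $\sum_k\rho_k^\xi=\infty$. Thus (3.8) holds.

With equality constraints, the unmodified Algorithm A can therefore fail to converge on a linear program in $R^4$ for every $p$ covered by Theorem 4.1.

**Example 5.2 (gradients that do not span).** Let $p>0$ be arbitrary. Take $M>\max_B\|V\|$, a large integer $N$, and $h=N^{-2}$. For $i=1,2$ and $b\in\{M(2m/N-1):m=1,\dots,N\}$, put

$$\phi_{i,b}(y,z)=hy_i+z^3(b-V_i(y)).$$

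Consider the analytic problem in $x=(y,z)\in R^3$

$$\min\ z^2/2\quad\text{s.t.}\quad\pm\tfrac12\sin(2\phi_{i,b})-1\le0\quad\text{for all }i,b.$$

No constraint is ever active, so A1 holds. On the optimal set $z=0$, the constraint gradients lie in the $y$-plane.

Let $y\in B$, and let $z>0$ be small in terms of $N$. Then $D_j=1+O(h)$, and the first block of $g_j$ is $\pm he_i+O(h^2)$. Formulas (3.6) and (3.7) apply with

$$G=E+O(Nh^2),\qquad\nu=(O(Nhz^2),1),\qquad\sigma=1+O(Nz^4).$$

They give

$$\pi_j=\pm\frac{3z^3\sigma\cos(2\phi_{i,b})}{D_j}\big(V_i(y)-b+O(Nh^2)\big),\qquad\rho=z^2(1+o(1))\quad(z\downarrow0).$$

The values of $b$ are $2M/N$ apart. So for each $i$ and all but at most one $b$, the two constraints with indices $(i,b)$ contribute $2he_i\operatorname{sign}(V_i-b)+O(h^2)$ to the first block of $w$ in (3.6). An exceptional pair contributes $O(h)$. Also,

$$\sum_b\operatorname{sign}(V_i-b)=NV_i/M+O(1),\qquad\nu^Tw=-z+O(Nz^2).$$

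Consequently,

$$d=\rho^\xi\Big(\frac{2hN}{M}\big(V(y)+O(1/N)\big),\ -z(1+o(1))\Big).$$

For large $N$ and small $z_0$, a full step preserves $B\times(0,z_0]$. It passes the objective test because it reduces $z$ by at most $2(1-\alpha)z$. Thus $z_k-z_{k+1}\asymp\rho_k^\xi z_k$ with $\rho_k\asymp z_k^2$. This gives $z_k\downarrow0$ and $\sum_k\rho_k^\xi=\infty$, so (3.8) holds once more.
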